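# HARD GROUPS SUFFICE FOR GENERALIZED DEMOGRAPHIC PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines how many groups are needed to represent a continuous sensitive attribute, and whether those groups must be soft. Jiang et al. (2022) introduced generalized demographic parity (GDP) and argued that soft groups estimate it faster than hard groups. We prove that every distribution on the unit ball of $\mathbb R^d$ admits a partition into at most $k$ convex cells whose Jensen gap is $O(dk^{-2/d})$ for *all* convex 1-Lipschitz functions at once. The exponent is twice that of a grid, and it is optimal even for a single function known in advance. Hence $O(\eta^{-d/2})$ hard groups, fixed before any model is trained, preserve the GDP of every twice differentiable local prediction average up to $\eta$. No soft strategy has a better worst-case rate. We also find the optimal estimation rate among group strategies for every smoothness and dimension. Hard groups attain it for every attribute distribution, while kernel groups can lose a polynomial factor. Beyond fairness, any experiment with $q$ hypotheses can be compressed to $k$ symbols at a cost of $O(q^2k^{-2/(q-1)})$ in every bounded decision problem.

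## 1 INTRODUCTION

Most tools for auditing and enforcing fairness work with finitely many groups. Attributes such as age, income and the racial composition of a neighborhood are continuous, and several of them often matter together. An auditor who bins such attributes loses the disparity inside each bin. If the bins are also used in training, the model may place its disparity exactly there. Useful groups must therefore work for all models at once.

Jiang et al. (2022) made this loss measurable. Their metric GDP is the average distance between the local and global prediction averages. They estimate it by a hard group strategy (a histogram) and by a soft one (a kernel). For a scalar attribute and $N$ samples they bound the mean squared errors by $O(N^{-2/3})$ and $O(N^{-4/5})$, and conclude that soft groups are superior. They leave lower bounds and the analysis of compositional attributes open. Their comparison leads to a more basic question:

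> ***How much disparity must $k$ groups hide, and does soft membership reduce it?***

Cells of diameter $k^{-1/d}$ hide at most $O(k^{-1/d})$, and no partition that ignores the attribute distribution does better. We show that a partition adapted to this distribution hides only $O(k^{-2/d})$. The distribution is arbitrary: it may have atoms or concentrate near a curved or fractal set. The partition never looks at a model. Its cells take their sizes and shapes from one convex potential, which we balance against all convex test functions.

Our contributions are:

- We construct **universal hard groups**, with the optimal Jensen gap $O(k^{-2/d})$ for all convex Lipschitz functions simultaneously (Theorem 2). This is the main result.
- We show that on **each individual distribution**, one hard strategy matches the best worst-case gap of soft strategies up to logarithms. This holds even if the soft groups are tailored to each test function (Theorem 3).
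- We determine the **optimal rates of all group strategies** for approximating and estimating GDP. The reported advantage of kernels disappears under equal assumptions (Theorems 4 and 5).
- We derive guarantees for fair training and for compressing statistical experiments (Corollaries 1 and 2).

## 2 RELATED WORK

**Fairness with Continuous Attributes** Mary et al. (2019) penalize maximal correlation, and Petrulionyte et al. (2026) optimize a conditional-mean criterion directly. Shilova et al. (2025) select groups from observed disparities, whereas our groups precede the model. In calibration, binning is known to underestimate the error (Kumar et al., 2019), and Futami & Fujisawa (2024) give first-order bounds on its bias. Lepski et al. (1999) and Han et al. (2020) estimate $L_1$ norms in white noise at rates faster than those of Section 4. Their estimators are not disparities between groups, and our lower bounds do not apply to them.

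**Quantization and Convex Approximation** One convex Lipschitz function on a ball is within $O(k^{-2/d})$ of a maximum of $k$ affine functions (Dudley, 1974; Bronshtein & Ivanov, 1975). Kartowsky & Tal (2019) obtain the same exponent for the mutual information lost in quantizing a channel. These are the closest results, and in both the partition is built for one objective. Boedihardjo et al. (2024) control quadratic objectives. To our knowledge, the simultaneous bound of Theorem 2 is new for $d\ge2$. The case $d=1$ is elementary.

**Origins of the Method** Our potential adapts the moment-measure functional of Cordero-Erausquin & Klartag (2015). We use the self-concordance of logarithmic Laplace transforms (Bubeck & Eldan, 2015) and the volume argument of Klartag (2006). Nets of local ellipsoids appear in Abdelkader & Mount (2018). Maximizing a logarithmic volume to control all directions goes back to Kiefer & Wolfowitz (1960), and building partitions by reweighting test objects to Chazelle & Welzl (1989). Our update is a Frank & Wolfe (1956) step. The lower bound is analogous to the saturation of positive operators (Korovkin, 1960).

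## 3 UNIVERSAL HARD GROUPS

Let $S\in[0,1]^d$ be the sensitive attribute, with law $P$, and let $\hat Y\in[0,1]$ be a prediction. Put $m(s)=\mathbb E[\hat Y\mid S=s]$ and $m_{avg}=\mathbb E\hat Y$. Then
$$\Delta GDP=\mathbb E|m(S)-m_{avg}|.$$

A *group strategy* $w$ consists of a $\sigma$-finite measure $\nu$ on a space of labels and jointly measurable weights $w_z(s)\ge0$ with $\int w_z(s)\,d\nu(z)=1$. Given $S$, draw a label $Z$ with density $z\mapsto w_z(S)$, independently of $\hat Y$. The disparity between groups and the *effective number of groups* are
$$\Delta(w)=\mathbb E\big|\mathbb E[\hat Y\mid Z]-m_{avg}\big|,\qquad \kappa(w)=\Big(\int\|w_z\|_{L^2(P)}\,d\nu(z)\Big)^2 .$$

A strategy is *hard* if its weights are the indicators of a finite partition. A kernel strategy has $w_z(s)=h^{-d}K((s-z)/h)$ for a probability density $K$. Any strategy with $k$ labels has $\kappa\le k$, while a bounded, compactly supported kernel has $\kappa=O(h^{-d})$. Appendix D shows that the sampling noise of a strategy is governed by $\sqrt{\kappa/N}$, so $\kappa$ puts hard and soft groups on the same scale.

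Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$. Define
$$\operatorname{gap}(G;w)=\mathbb EG(S)-\mathbb EG(\mathbb E[S\mid Z]),\qquad \Gamma(w)=\sup_{G\in\mathcal C}\operatorname{gap}(G;w).$$

We first show that $\Gamma$ measures the disparity that a strategy hides. For $\beta>0$ and $r=\lceil\beta\rceil-1$, write $[m]_\beta\le L$ if the derivatives of orders $1,\dots,r$ have operator norm at most $L$ and the $r$-th derivative is $(\beta-r)$-Hölder with constant $L$. Throughout, $\gamma=\min(\beta,2)$.

**Theorem 1** (Disparity Hidden by Groups). *Let $\hat Y$ be a bounded scalar or vector prediction with $[m]_\beta\le L$, and let $\varphi$ be convex and 1-Lipschitz. Every strategy satisfies*
$$0\le\mathbb E\varphi(m(S))-\mathbb E\varphi(\mathbb E[\hat Y\mid Z])\le C_{d,\beta}\,L\,\Gamma(w)^{\gamma/2}.$$
*In particular, $0\le\Delta GDP-\Delta(w)\le C_{d,\beta}L\,\Gamma(w)^{\gamma/2}$.*

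Appendix A contains the proof. The choice $\hat Y=S$ shows that, for $\beta=2$ and $L=1$, the worst case over predictions and $\varphi$ is of order exactly $\Gamma(w)$.

We state the next two theorems on the closed Euclidean unit ball $\mathbb B$. Transferring them to the cube multiplies gaps by $\sqrt d/2$.

**Theorem 2** (Universal Hard Groups). *For every probability measure $P$ on $\mathbb B\subset\mathbb R^d$ and every $k\ge1$, there are at most $k$ affine functions $\ell_i$ such that the hard strategy $Z=\arg\max_i\ell_i(S)$, with ties going to the smallest index, satisfies*
$$\Gamma(w)\le 2\cdot10^4\,d\,k^{-2/d}.$$

The proof is in Appendix B. A convex potential defines a local norm and a mean-preserving random displacement of each point. For every potential, at most $k$ cells that are small in the local norm cover $\mathbb B$. On such cells, grouping loses no more of a convex function than the displacement adds to it. Finally, some potential makes the displacement add little to every convex function.

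Particular distributions may allow a much smaller gap. Hard groups nearly capture that gain too.

**Theorem 3** (Hard versus Soft on Every Distribution). *Fix $P$ on $\mathbb B$, $\kappa\ge1$ and $0<\delta\le1/2$. Suppose that each $G\in\mathcal C$ has a strategy $w^G$ with $\kappa(w^G)\le\kappa$ and $\operatorname{gap}(G;w^G)\le\delta$. Then one hard strategy $w$ satisfies, with an absolute constant $C$,*
$$\kappa(w)\le C\kappa\log^2(1/\delta),\qquad \Gamma(w)\le Cd\,\delta\log(1/\delta).$$

Appendix C proves this by removing groups of large mass one at a time. The resulting groups need not be convex.

## 4 GDP ESTIMATION WITH GROUPS

**Group Estimation** Given i.i.d. samples $(s_n,\hat y_n)_{n\le N}$ with mean prediction $\bar y$, a strategy defines the estimator
$$\hat\Delta(w)=\int\Big|\frac1N\sum_{n=1}^Nw_z(s_n)(\hat y_n-\bar y)\Big|\,d\nu(z).\tag{1}$$
The strategy may depend on $s_1,\dots,s_N$, but not on the predictions. Equal-width bins give the histogram estimator of Jiang et al. (2022). A kernel strategy with $z$ restricted to the cube gives their kernel estimator. To cover this restriction, all our lower bounds allow $\int w_z(s)\,d\nu\le1$.

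**Estimation Error Analysis** Let $\mathcal M$ be the set of conditional laws of $\hat Y\in[0,1]$ given $S$ with $[m]_\beta\le L$. The constants $c,C>0$ below depend only on $d,\beta,L$.

**Theorem 4** (Optimal Rates of Group Strategies).

*(i) For every $P$, the groups of Theorem 2 satisfy*
$$\sup_{\mathcal M}\big(\Delta GDP-\Delta(w)\big)\le Ck^{-\gamma/d}.$$
*For uniform $P$, this supremum is at least $ck^{-\gamma/d}$ for every hard or soft strategy with $\kappa(w)\le k$.*

*(ii) Apply Theorem 2 to the empirical attribute distribution with $k=\lceil N^{d/(2\gamma+d)}\rceil$. For every $P$,*
$$\sup_{\mathcal M}\mathbb E|\hat\Delta(w)-\Delta GDP|^2\le CN^{-2\gamma/(2\gamma+d)}.$$
*For uniform $P$ and large $N$, this supremum is at least $cN^{-2\gamma/(2\gamma+d)}$ for every hard or soft strategy.*

The proof is in Appendix D. When $\beta\ge2$, the lower bounds use only cosines of bounded frequency. Further smoothness therefore does not help any group strategy.

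**Theorem 5** (Histogram versus Kernel).

*(i) Let $d=1$ and let $P$ have a bounded density. The equal-width histogram with $h\asymp N^{-1/(2\gamma+1)}$ has mean squared error $O(N^{-2\gamma/(2\gamma+1)})$ over $\mathcal M$.*

*(ii) Fix $d$ and a kernel $K$. For each large $N$ there are a distribution $P$ and two members of $\mathcal M$ with affine $m$ such that the following holds. For any bandwidth chosen from the attributes, the kernel estimator has mean squared error at least $c_KN^{-2/(2+d)}$ under one of the two.*

Appendix E gives the proof. The kernel analysis of Jiang et al. (2022) uses second derivatives, while their histogram analysis uses only Lipschitz bounds. With second derivatives, their histogram also attains $N^{-4/5}$. With only a Lipschitz bound, no nonnegative kernel beats $N^{-2/3}$. Over arbitrary attribute distributions and for $\beta\ge2$, universal hard groups attain $N^{-4/(4+d)}$, whereas a kernel with one bandwidth cannot beat $N^{-2/(2+d)}$.

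**Computation Complexity Analysis** The construction makes $O(k^{2/d}\log k)$ updates of the potential. Each round builds cells from $d$-dimensional integrals and then computes $\Gamma(w)$. For an empirical distribution, the latter is a second-order cone program. Its variables are values $g_j$ and slopes $v_j$ at the sample points and group means $x_j$, subject to $g_l\ge g_j+v_j\cdot(x_l-x_j)$ and $|v_j|\le1$. Its final value certifies the groups. We count rounds only and do not analyze numerical precision. Once labels are assigned, evaluating any model takes $O(N)$ time.

## 5 ANALYSIS ON GROUP REGULARIZER AND DOWNSTREAM DECISIONS

**Group Regularizer:** Jiang et al. (2022) bound GDP from above by the utility of a regression adversary. Universal groups give a two-sided bound, using a linear adversary with $k$ parameters. For a predictor $f$ with local average $m_f$, let
$$\mathcal L_{adv}(f)=\max_{a\in[-1,1]^k}\operatorname{Cov}(f(X),a_Z).$$

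**Corollary 1** (Training with Fixed Groups). *Use the groups of Theorem 2 and put $\eta=Ck^{-\gamma/d}$. On any class of $[0,1]$-valued predictors with $[m_f]_\beta\le L$,*
$$\mathcal L_{adv}(f)\le\Delta GDP(f)\le\mathcal L_{adv}(f)+\eta .$$
*For any loss $\mathcal L_{pred}$ and $\lambda\ge0$, a minimizer of $\mathcal L_{pred}+\lambda\mathcal L_{adv}$ over the class minimizes $\mathcal L_{pred}+\lambda\Delta GDP$ up to $\lambda\eta$.*

If the conditional density of $X$ given $S=s$ is $\beta$-smooth as a map from $s$ into $L^1$, the class may consist of all measurable predictors of $X$. No training procedure can then hide more than $\eta$ inside the groups.

**Downstream Decisions:** Convex functions of a posterior describe the values of decision problems. Theorem 2 therefore also gives an optimal compression rate for experiments.

**Corollary 2** (Compression of Experiments). *Let an observation have one of $q\ge2$ known laws. There is a function of the observation with at most $k$ values whose use increases the Bayes risk by at most $2\cdot10^4q^2k^{-2/(q-1)}$, simultaneously for all priors, finite action sets and losses in $[0,1]$. The exponent is optimal.*

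Both corollaries are proved in Appendix F.

## 6 CONCLUSION

A bounded $d$-dimensional attribute can be replaced by $O(\eta^{-d/2})$ convex hard groups, losing at most $\eta$ in every convex Lipschitz disparity of every model with bounded first and second derivatives. The groups depend only on the attribute distribution. Adapting to that distribution doubles the approximation exponent, and soft membership gives no further gain in the worst-case rate.

## A PROOF OF THEOREM 1

Since $\mathbb E[\hat Y\mid Z]=\mathbb E[m(S)\mid Z]$, the first inequality is Jensen's.

Suppose $\beta\ge2$, so that $[m]_2\le L$. The function $\varphi$ is a supremum of affine functions with slopes $|u|\le1$, and each $u\cdot m(s)+L|s|^2/2$ is convex. Hence
$$G(s)=\varphi(m(s))+L|s|^2/2$$
is convex and $(1+\sqrt d)L$-Lipschitz on the cube. Infimal convolution with a multiple of the norm extends it to $\mathbb R^d$ with both properties.

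Put $c_Z=\mathbb E[S\mid Z]$. Taylor's formula gives
$$\big|\mathbb E[m(S)\mid Z]-m(c_Z)\big|\le\tfrac L2\,\mathbb E[|S-c_Z|^2\mid Z].$$
Since $\mathbb E|S-c_Z|^2=\mathbb E|S|^2-\mathbb E|c_Z|^2$, we obtain
$$\mathbb E\varphi(m(S))-\mathbb E\varphi(\mathbb E[m(S)\mid Z])\le\operatorname{gap}(G;w)\le(1+\sqrt d)L\,\Gamma(w).$$

For $\beta<2$, subtract $m(0)$, apply a bounded linear extension operator for the Hölder class (Stein, 1970, Chapter VI), and add $m(0)$ back. Convolve with a smooth symmetric mollifier of width $h\le1$. This gives $m_h$ with $\|m-m_h\|_\infty\le CLh^\beta$ and $[m_h]_2\le CLh^{\beta-2}$. By linearity these bounds can be checked on each $u\cdot m$, so they do not depend on the output dimension.

The hidden disparity is therefore at most $CL(h^\beta+h^{\beta-2}\Gamma)$. Since $\Gamma\le\sqrt d$, the choice $h=\min(1,\sqrt\Gamma)$ finishes the proof. If $\Gamma=0$, let $h\to0$. $\square$

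## B PROOF OF THEOREM 2

Fix $0<\varepsilon\le1/(2d)$. For $U\in\mathcal C$, put
$$F(x)=U(x)+|x|^2/2,\qquad F^*(p)=\max_y\{p\cdot y-F(y)\}.$$
By strong convexity, the maximizer $y=y(p)$ is unique, equals $\nabla F^*(p)$ and is 1-Lipschitz in $p$. Also $p-y\in\partial U(y)$, so $|p-y|\le1$. Because $U$ is 1-Lipschitz,
$$F(x)+F^*(p)-p\cdot x\ \ge\ \sup_v\{(p-x)\cdot v-|v|-|v|^2/2\}=\tfrac12(|p-x|-1)_+^2 .\tag{2}$$

Define
$$H(x)=\log\int_{\mathbb R^d}e^{(p\cdot x-F^*(p))/\varepsilon}\,dp .$$
Let $\mathbb E_x$ denote expectation when $p$ has density proportional to this integrand. The density is log-concave and has Gaussian tails by (2). Thus $H$ is smooth, with
$$\nabla H(x)=\mathbb E_xp/\varepsilon,\qquad\nabla^2H(x)=\operatorname{Cov}_x(p)/\varepsilon^2\succ0.$$
We use the local norm and its ellipsoids, the Bregman divergence, and the cost of displacing $x$ to $y(p)$:
$$\|v\|_x^2=v^\top\nabla^2H(x)v,\qquad\mathcal E(c,r)=\{x:\|x-c\|_c\le r\},$$
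$$D(x,c)=H(x)-H(c)-\nabla H(c)\cdot(x-c),\qquad V_G(x)=\mathbb E_xG(y(p))-G(x).$$
The following lemmas are proved in Appendix G. The first three hold for every $U\in\mathcal C$.

**Lemma 1.** *(a) For all $x,v$ and $G\in\mathcal C$,*
$$\mathbb E_xy=x,\quad V_G(x)\ge0,\quad V_U(x)\le d\varepsilon,\quad|\varepsilon\nabla H(x)-x|\le1,\quad\|v\|_x\ge|v|.$$
*(b) Let $r=\|x-c\|_c$. Then $D(x,c)\ge r-\log(1+r)$. If $r<1$, then also*
$$D(x,c)\le-r-\log(1-r),\qquad(1-r)\|v\|_c\le\|v\|_x\le\|v\|_c/(1-r).$$

In particular, $D(x,c)>1/200$ whenever $x\notin\mathcal E(c,1/9)$.

**Lemma 2.** *There are at most $(10^4/\varepsilon)^{d/2}$ points $c_i$ such that each $x\in\mathbb B$ lies in $\mathcal E(c_i,1/9)$ for every $i$ minimizing $D(x,c_i)$.*

**Lemma 3.** *If $B\subset\mathcal E(c,1/9)$ and $P(B)>0$, then every $G\in\mathcal C$ satisfies*
$$P(B)\Big(\mathbb E[G(S)\mid S\in B]-G(\mathbb E[S\mid S\in B])\Big)\le\int_BV_G\,dP.$$

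**Lemma 4.** *Start from $U=0$. Whenever some $G\in\mathcal C$ has $\int V_G\,dP>2d\varepsilon$, replace $U$ by $(1-t)U+tG$ with $t=d\varepsilon/4$. However these functions are chosen, there are at most $8\log(2/\varepsilon)/(d\varepsilon)$ replacements. In particular, some $U\in\mathcal C$ has $\int V_G\,dP\le2d\varepsilon$ for all $G\in\mathcal C$.*

**Proof of the theorem.** Put $\varepsilon=10^4k^{-2/d}$. If $\varepsilon>1/(2d)$, one group suffices, because its gap is at most $\mathbb E|S-\mathbb ES|\le1$.

Otherwise, given $U$, take the points of Lemma 2 and let
$$\ell_i(x)=H(c_i)+\nabla H(c_i)\cdot(x-c_i).$$
Maximizing $\ell_i(x)$ is the same as minimizing $D(x,c_i)$. So this partitions $\mathbb B$ into at most $k$ groups, each inside some $\mathcal E(c_i,1/9)$. Summing Lemma 3 over the groups gives
$$\operatorname{gap}(G;w)\le\int V_G\,dP\qquad\text{for all }G\in\mathcal C.$$

Start from $U=0$. If $\Gamma(w)>2d\varepsilon$, any $G$ with gap above $2d\varepsilon$ is an admissible update in Lemma 4. Update $U$ and rebuild the groups. By Lemma 4 this process stops, and then $\Gamma(w)\le2d\varepsilon$. $\square$

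## C PROOF OF THEOREM 3

We build the groups in stages. Let $A$ be the unassigned set, initially $\mathbb B$, and let $a=P(A)$. If $a<3200d\delta$, make $A$ one final group. It contributes at most $a$ to any gap and at most 1 to $\sqrt{\kappa(w)}$.

Otherwise put $\varepsilon=1600\delta/a\le1/(2d)$. Lemma 4, applied to $P(\cdot\mid A)$, gives $U$ with
$$\int_AV_G\,dP\le2d\varepsilon a=3200d\delta\qquad\text{for all }G\in\mathcal C.\tag{3}$$

By Lemma 1(a), $\varepsilon H/2$ is 1-Lipschitz on $\mathbb B$, so it agrees there with a member of $\mathcal C$. Let $w'$ be the strategy supplied by the hypothesis for this member, and let $Z$ be its label under $P$. Put $c_z=\mathbb E[S\mid Z=z]$ and $\mathcal E_z=\mathcal E(c_z,1/9)$. Then
$$\mathbb ED(S,c_Z)=\mathbb EH(S)-\mathbb EH(c_Z)\le2\delta/\varepsilon=a/800.$$
Markov's inequality gives $\Pr(S\notin\mathcal E_Z)\le a/4$.

For any $A'\subset A$ with $P(A')\ge a/2$, the Cauchy–Schwarz inequality now gives
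$$\frac a4\le\Pr(S\in A'\cap\mathcal E_Z)=\int\mathbb E[w'_z(S)\mathbb I(S\in A'\cap\mathcal E_z)]\,d\nu\le\sqrt\kappa\,\sup_zP(A'\cap\mathcal E_z)^{1/2}.$$
So some $A'\cap\mathcal E_z$ has mass at least $a^2/(17\kappa)$. Starting from $A'=A$, make such a set a group and remove it from $A'$. Repeat until $P(A')<a/2$, which ends the stage.

The masses $p_i$ of the groups in this stage satisfy
$$\sum_i\sqrt{p_i}\le\frac{\sqrt{17\kappa}}a\sum_ip_i\le\sqrt{17\kappa}.$$
By Lemma 3 and (3), these groups contribute at most $3200d\delta$ to any gap. Each stage at least halves $a$, so there are at most $\log_2(1/\delta)$ stages. A hard strategy has $\sqrt{\kappa(w)}=\sum_i\sqrt{p_i}$, and summing over the stages proves both bounds. $\square$

## D PROOF OF THEOREM 4

Write $P_N$ for empirical averages, $\mu=m-m_{avg}$, and $\kappa_N$ for the effective number of groups under $P_N$. Put
$$T=\int|P_N(w_z\mu)|\,d\nu,\qquad\Lambda=P_N|\mu|-T\ge0 .$$
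The triangle inequality in (1) gives
$$|\hat\Delta(w)-T|\le\int|P_N(w_z(\hat y-m))|\,d\nu+|\bar y-m_{avg}|.\tag{4}$$

### D.1 UPPER BOUNDS

Part (i) follows from Theorems 1 and 2.

For part (ii), apply them to the empirical attribute distribution with $\varphi(x)=|x-m_{avg}|$. This gives $\Lambda\le Ck^{-\gamma/d}$. The sample has finitely many partitions, so one satisfying the bound on $\Gamma$ can be selected measurably.

Given the attributes, the variables $\hat y_n-m(s_n)$ are independent and centered, with variance at most $1/4$. By Cauchy–Schwarz over the $k$ groups, the integral in (4) has second moment at most $k/(4N)$. Both $\bar y-m_{avg}$ and $P_N|\mu|-\Delta GDP$ have second moment at most $1/N$. The mean squared error is thus at most $C(k^{-2\gamma/d}+k/N)$, as required.

### D.2 LOWER BOUNDS

**Lemma 5.** *Let $R$ be a probability measure on the cube, and let $w$ have effective size $\kappa$ under $R$. Suppose every ball of radius $h$ in the periodic supremum metric has $R$-mass at most $b$. For an integer $M\ge2$, let $\chi(s)=\cos(2\pi j\cdot s+\theta)$, where $j$ and $\theta$ are independent and uniform on $\{1,\dots,M\}^d$ and $[0,2\pi]$. Then, for an absolute $c>0$,*
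$$\mathbb E_{j,\theta}\Big[\int|\chi|\,dR-\int\Big|\int w_z\chi\,dR\Big|\,d\nu\Big]\ge c\min(1,M^2h^2)\big(1-\sqrt{\kappa b}\big).$$

Let $P$ be uniform and $h<1/2$. Take $M=\lceil1/h\rceil$ if $\beta<2$ and $M=2$ otherwise. Let $\hat Y$ be Bernoulli with
$$m=\tfrac12+c_1M^{-\beta}\chi .$$
For small $c_1$ these laws belong to $\mathcal M$, and they have $m_{avg}=1/2$. In both cases $M^{-\beta}\min(1,M^2h^2)\ge ch^\gamma$.

For part (i), take $R=P$ and choose $h$ so that $b=(2h)^d=1/(4k)$. Lemma 5 shows that the average hidden disparity is at least $ch^\gamma\ge c'k^{-\gamma/d}$.

For part (ii), we first prove an inequality valid for any $P$. Consider a family of conditional laws that includes the Bernoulli law with $m\equiv1/2$. Let $e$ be the largest mean absolute error of $\hat\Delta(w)$ over the family. When $m\equiv1/2$, GDP is zero. Khintchine's inequality, $\mathbb E|\sum\pm a_n|\ge(\sum a_n^2/2)^{1/2}$, then gives
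$$e\ge\mathbb E\hat\Delta(w)\ge\frac{\mathbb E\sqrt{\kappa_N}}{2\sqrt{2N}}-\frac1{2\sqrt N}.$$
The law of $\kappa_N$ is the same for every member of the family. For each member, (4) gives
$$\mathbb E\Lambda=\Delta GDP-\mathbb ET\le e+\frac{\mathbb E\sqrt{\kappa_N}+1}{2\sqrt N}.$$
Together these imply
$$\mathbb E\Lambda+\mathbb E\sqrt{\kappa_N/N}\le C(e+N^{-1/2}).\tag{5}$$

Now let $P$ be uniform and $h=N^{-1/(2\gamma+d)}$. Since $Nh^d$ is a positive power of $N$, Chernoff's bound over a grid shows that, with probability at least $1/2$, all periodic balls of radius $h$ have $P_N$-mass at most $Ch^d$. On this event, Lemma 5 with $R=P_N$ gives
$$\mathbb E_{j,\theta}\Lambda\ge ch^\gamma\big(1-\sqrt{C\kappa_Nh^d}\big)=ch^\gamma-C'\sqrt{\kappa_N/N}.$$
Average (5) over $j,\theta$, using $\Lambda\ge0$ off the event. This yields $e+N^{-1/2}\ge c'h^\gamma$. Since $N^{-1/2}=o(h^\gamma)$, the worst mean squared error is at least $e^2\ge c''h^{2\gamma}$ for large $N$. $\square$

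## E PROOF OF THEOREM 5

**(i)** Let the density be at most $\rho$, and let $G\in\mathcal C$ have right derivative $G'$. On a bin $[u,u+h]$, subtracting the tangent at $u$ leaves a function between $0$ and $h(G'(u+h)-G'(u))$. Each bin has mass at most $\rho h$, and the increments of $G'$ sum to at most 2. Hence $\Gamma(w)\le2\rho h^2$, and Theorem 1 gives $\Delta GDP-\Delta(w)=O(h^\gamma)$.

Moreover, summing over the bins $B$,
$$|\hat\Delta(w)-\Delta(w)|\le\sum_B\big|(P_N-\mathbb E)[\mathbb I(S\in B)(\hat Y-m_{avg})]\big|+|\bar y-m_{avg}|.$$
The right side has second moment $O(1/(Nh))$. Balancing this with $h^{2\gamma}$ proves (i).

**(ii)** Put $t=N^{-1/(2+d)}$. Let $P$ give mass $1/2$ to the uniform law and mass $1/4$ to each of the two points $(\frac12\pm t,\frac12,\dots,\frac12)$. Use Bernoulli predictions with $m\equiv1/2$ and with $m(s)=1/2+a(s^{(1)}-1/2)$, where $a=\min(L,1)$ and $s^{(1)}$ is the first coordinate. Both have $m_{avg}=1/2$.

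By continuity of translation in $L^1$, we can choose $M$ such that
$$\int_{|u|\le M}K\ge\tfrac12,\qquad\int\min(K(u),K(u+v))\,du\ge\tfrac12\quad\text{for }|v|\le2/M.$$
Call a sample *diffuse* if it is not at an atom. For large $N$, the following hold together with probability at least $1/2$:

- Each atom receives at least $N/5$ samples.
- At least $cN$ diffuse samples lie in $[1/4,3/4]^d$.
- Every ball of radius $M^2t$ contains at most $CNt^d$ diffuse samples.

Work on this event. If $h\ge Mt$, the two atoms partly cancel. For the second model,
$$\Lambda\ge2\int_{\mathbb R^d}\min\big(P_N(w_z\mu_+),P_N(w_z\mu_-)\big)\,dz\ge at/5 .$$
Restricting $z$ to the cube in the estimator only increases $\Lambda$.

If $h<Mt$, the Cauchy–Schwarz inequality gives
$$\frac c2\le\int_{[0,1]^d}P_N\big[w_z(s)\,\mathbb I(s\text{ diffuse},\ |s-z|\le M^2t)\big]\,dz\le\sqrt{C\kappa_Nt^d}.$$
Hence $\sqrt{\kappa_N/N}\ge c'(Nt^d)^{-1/2}=c't$.

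In either case $\Lambda+\sqrt{\kappa_N/N}\ge c''t$. By (5), the worst mean absolute error is at least a constant times $t$, and (ii) follows. $\square$

## F PROOF OF COROLLARIES

**Corollary 1.** We have
$$\operatorname{Cov}(f(X),a_Z)=\sum_ia_i\,\mathbb E[\mathbb I(Z=i)(f(X)-m_{avg})].$$
Thus $\mathcal L_{adv}=\Delta(w)$, and Theorem 4(i) gives the first claim. The two objectives differ by a quantity in $[0,\lambda\eta]$, which gives the second. $\square$

**Corollary 2.** Let $S$ be the posterior vector under the uniform prior. It lies in a unit ball of a $(q-1)$-dimensional affine space. Apply Theorem 2 to its law. For a prior $\pi$ and a loss $\ell$, the Bayes risk is $-q\,\mathbb EG(S)$, where
$$G(s)=\max_a\Big\{-\sum_\theta\pi_\theta\,\ell(\theta,a)\,s_\theta\Big\}$$
is convex and 1-Lipschitz. The posterior given the label is $\mathbb E[S\mid Z]$. So the risk increases by $q\operatorname{gap}(G;w)\le q\,\Gamma(w)$.

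For optimality, draw $S$ uniformly from the simplex, draw $\theta$ with probabilities $S$, and observe $S$. Under the loss $|a-e_\theta|^2/2$, with $a$ in the simplex, any statistic $Z$ with $k$ values increases the risk by $\mathbb E|S-\mathbb E[S\mid Z]|^2/2$. Any $k$ balls of radius $c_qk^{-1/(q-1)}$ cover at most half of the simplex. The increase is therefore at least $c_q'k^{-2/(q-1)}$. Finite nets of actions approximate this problem arbitrarily well. $\square$

## G PROOF OF LEMMAS

### G.1 PROOF OF LEMMA 1

The logarithm of the density of $p$ has gradient $(x-y(p))/\varepsilon$. For any smooth Lipschitz function $\omega$, integration by parts gives
$$\mathbb E_x[\omega(p)(y-x)]=\varepsilon\,\mathbb E_x\nabla\omega(p).\tag{6}$$
The choice $\omega=1$ gives $\mathbb E_xy=x$, so $V_G\ge0$ by Jensen's inequality. It also gives $\varepsilon\nabla H(x)-x=\mathbb E_x(p-y)$, which has norm at most 1.

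Since $p\in\partial F(y)$, applying (6) to the coordinates of $p$ yields
$$V_U(x)+\tfrac12\mathbb E_x|y-x|^2=\mathbb E_xF(y)-F(x)\le\mathbb E_x[p\cdot(y-x)]=d\varepsilon .$$
Hence $V_U\le d\varepsilon$ and $\mathbb E_x|y-x|^2\le2d\varepsilon\le1$. By (6) and Cauchy–Schwarz,
$$\varepsilon|v|^2=\mathbb E_x\big[(v\cdot(p-\mathbb E_xp))\,(v\cdot(y-x))\big]\le\varepsilon\|v\|_x|v|.$$
This proves (a).

A centered real log-concave variable $\xi$ satisfies $|\mathbb E\xi^3|\le2(\mathbb E\xi^2)^{3/2}$ (Bubeck & Eldan, 2015). Marginals of log-concave laws are log-concave, so this applies to $\xi=v\cdot(p-\mathbb E_xp)/\varepsilon$. It gives
$$|\nabla^3H(x)[v,v,v]|\le2\|v\|_x^3 .$$
Thus $H$ is a standard self-concordant function. The inequalities in (b) hold for every such function (Nesterov, 2004, Theorems 4.1.6–4.1.8). $\square$

### G.2 PROOF OF LEMMA 2

Choose points $c_j\in\mathbb B$ successively, each outside $\bigcup_{i<j}\mathcal E(c_i,1/12)$, for as long as possible. The ellipsoids $\mathcal E(c_i,1/36)$ are disjoint. Indeed, if those with indices $i<j$ shared a point, comparing norms through that point by Lemma 1(b) would give
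$$\|c_j-c_i\|_{c_i}\le\tfrac1{36}\big(1+(36/35)^2\big)<\tfrac1{12}.$$

These ellipsoids lie in $2\mathbb B$, because $\|v\|_c\ge|v|$. Lemma 1(b) also gives
$$\int_{\mathcal E(c_i,1/36)}\sqrt{\det\nabla^2H}\ \ge\Big(\frac{35}{36}\cdot\frac1{36}\Big)^d\operatorname{vol}\mathbb B\ \ge\ 40^{-d}\operatorname{vol}\mathbb B .$$

The map $\nabla H$ is injective and, by Lemma 1(a), sends $2\mathbb B$ into $(3/\varepsilon)\mathbb B$. Cauchy–Schwarz and a change of variables give
$$\int_{2\mathbb B}\sqrt{\det\nabla^2H}\le\big(\operatorname{vol}(2\mathbb B)\operatorname{vol}(\nabla H(2\mathbb B))\big)^{1/2}\le(6/\varepsilon)^{d/2}\operatorname{vol}\mathbb B .$$
So the selection stops after at most $(9600/\varepsilon)^{d/2}$ points.

Every $x\in\mathbb B$ then lies in some $\mathcal E(c_i,1/12)$. Hence
$$\min_iD(x,c_i)\le-\tfrac1{12}-\log\tfrac{11}{12}<\tfrac1{200},$$
and every minimizer $i$ has $x\in\mathcal E(c_i,1/9)$. $\square$

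### G.3 PROOF OF LEMMA 3

Fix $x\in B$. Subtract from $G$ a supporting affine function at $x$, obtaining a convex $\tilde G\ge0$ with $\tilde G(x)=0$. Since $\mathbb E_xy=x$, we have $\mathbb E_x\tilde G(y)=V_G(x)$.

Let $\|u\|_x=1$. Then $\xi=u\cdot(p-\mathbb E_xp)/\varepsilon$ has mean 0 and variance 1. Take $\omega=(1+\sin\xi)/2\in[0,1]$ in (6). Using $\cos\xi\ge1-\xi^2/2$, we get
$$\mathbb E_x[\omega y+(1-\omega)x]=x+\lambda u,\qquad\lambda=\tfrac12\mathbb E_x\cos\xi\ge\tfrac14 .$$
By convexity,
$$\tilde G(x+\lambda u)\le\mathbb E_x[\omega\tilde G(y)]\le V_G(x).$$
The same bound holds on the segment from $x$ to $x+\lambda u$. Since $u$ was arbitrary, $0\le\tilde G\le V_G(x)$ on $\mathcal E(x,1/4)$.

For $x'\in B$, Lemma 1(b) gives $\|x'-x\|_x\le\frac98\cdot\frac29=\frac14$. Thus $B\subset\mathcal E(x,1/4)$. Affine functions have no Jensen gap, so
$$\mathbb E[G(S)\mid S\in B]-G(\mathbb E[S\mid S\in B])\le\mathbb E[\tilde G(S)\mid S\in B]\le V_G(x).$$
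This holds for every $x\in B$. Integrating over $B$ with respect to $P$ proves the lemma. $\square$

### G.4 PROOF OF LEMMA 4

Define the potential
$$\Phi(U)=\int\Big(H-\frac F\varepsilon\Big)dP=\int\log\Big(\int e^{-(F(x)+F^*(p)-p\cdot x)/\varepsilon}\,dp\Big)dP(x).$$
Then $\Phi(0)=\frac d2\log(2\pi\varepsilon)$. By (2), $\varepsilon\le1$ and $(r-1)_+^2\ge r^2/2-1$, every $U\in\mathcal C$ has $\Phi(U)\le\frac12+\frac d2\log(4\pi)$. The total increase of $\Phi$ is therefore at most $d\log(2/\varepsilon)$.

Consider one update. It stays in $\mathcal C$ because $t\le1$. The function $W=G-U$ is 2-Lipschitz, and $F$ becomes $F+tW$. With $y=y(p)$, strong convexity gives, for all $z$,
$$p\cdot z-F(z)-tW(z)\le F^*(p)-\tfrac12|z-y|^2-tW(y)+2t|z-y|.$$
Maximizing over $z$ yields
$$(F+tW)^*(p)\le F^*(p)-tW(y(p))+2t^2 .$$

By Jensen's inequality, $H(x)$ increases by at least $(t\,\mathbb E_xW(y)-2t^2)/\varepsilon$. Since $V_U\le d\varepsilon$, the potential increases by at least
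$$\frac t\varepsilon\int(V_G-V_U)\,dP-\frac{2t^2}\varepsilon\ \ge\ td-\frac{2t^2}\varepsilon=\frac{d^2\varepsilon}8 .$$
Dividing the total increase by this amount bounds the number of updates. $\square$

### G.5 PROOF OF LEMMA 5

Let $\|u\|$ be the distance from $u\in\mathbb R$ to the integers. For an absolute $c_0\in(0,1/2]$,
$$\Big|\frac1M\sum_{l=1}^Me^{2\pi ilu}\Big|\le1-c_0\min(1,M^2\|u\|^2).\tag{7}$$
If $\|u\|\ge1/M$, summing the geometric series bounds the left side by $1/2$. Otherwise, one minus its square equals $2M^{-2}\sum_{l,l'}\sin^2(\pi(l-l')u)$, and the terms with $|l-l'|\le M/2$ contribute at least $cM^2\|u\|^2$.

Put $\alpha=c_0\min(1,M^2h^2)$ and $q_z=\int w_z\,dR$. For $q_z>0$, let $S,S'$ be independent with law $w_z\,dR/q_z$. Let $\rho_z$ be the probability that their periodic distance is at most $h$. Conditioning on $S'$ and applying Cauchy–Schwarz gives $q_z\rho_z\le\|w_z\|_{L^2(R)}\sqrt b$. Hence
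$$\int q_z\rho_z\,d\nu\le\sqrt{\kappa b}.$$

Let $\phi_z(j)=\mathbb Ee^{2\pi ij\cdot S}$. The average over $j$ factors over coordinates, so (7) gives
$$\mathbb E_j|\phi_z(j)|^2=\mathbb E\,\mathbb E_je^{2\pi ij\cdot(S-S')}\le1-\alpha(1-\rho_z).$$
Therefore $\mathbb E_j|\phi_z(j)|\le1-\alpha(1-\rho_z)/2$.

Averaging over $\theta$ and using $\int q_z\,d\nu\le1$, the left side of the lemma equals
$$\frac2\pi\Big(1-\int q_z\,\mathbb E_j|\phi_z(j)|\,d\nu\Big)\ \ge\ \frac\alpha\pi\big(1-\sqrt{\kappa b}\big).\qquad\square$$

## H FUTURE WORKS

Three questions remain open. (1) We do not know whether the factor $d$ in Theorem 2 or the logarithms in Theorem 3 are necessary. (2) Theorem 3 compares hard and soft groups over all convex disparities. For scalar GDP alone, we prove their equivalence only in the worst case over attribute distributions. (3) Our constants are not optimized, and the construction has not been tested experimentally.
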